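\documentclass[a4paper,11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\diag}{\operatorname{diag}}

\newtheorem{defn}{Definition}[section]
\newtheorem{lem}[defn]{Lemma}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{thm}[defn]{Theorem}
\newtheorem{kor}[defn]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[defn]{Example}
\newtheorem*{remark}{Remark}

\title{Balanced truncation for bilinear control systems beyond quadratic stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\mathcal H_\infty$-error bound for type II balanced truncation (BT) of bilinear systems requires controls so small that the Gramians define common quadratic Lyapunov functions. We remove this restriction. Consider zero initial states and any set of uniformly bounded controls along which the system is uniformly exponentially stable. We balance fractional powers of two shifted Gramians, truncate to order $r$, and subtract an explicit diagonal matrix from the reduced drift. The resulting bilinear model is exponentially stable along the same controls. Its $\mathcal H_\infty$-error is at most a constant times the sum of the neglected Hankel singular values of the new Gramians. The constant depends only on the decay rate, the overshoot, the shifts and the power. We also start from a type II model with error bound $\tau$ for controls bounded by $k$. If the system decays at rate $\alpha$ for controls bounded by $K>k$, then a cascade of $O(\log(1/\tau))$ damped copies of that model has error $O(\tau^\vartheta)$ for these controls, for every $\vartheta<2\alpha/(2\alpha+K^2-k^2)$. This threshold is optimal, even among nonlinear reduced models.
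\end{abstract}

\noindent\textbf{Keywords:} Model order reduction, balanced truncation, bilinear systems, large controls, stability preservation, error bound.

\noindent\textbf{MSC classification:} 93A15, 93B11, 93B36, 93C10, 93D23.

\section{Introduction}

Discretising a partial differential equation with controlled coefficients leads to a bilinear system of large dimension. Model order reduction replaces it by a small reduced order model (ROM), and one would like to know the error in advance. For linear systems, balanced truncation (BT) \cite{moore} provides this information: the $\mathcal H_\infty$-error is at most twice the sum of the neglected Hankel singular values (HSVs) \cite{enns,glover}. Asymptotic stability is the only assumption.\medskip

BT for bilinear systems is usually based on generalised Lyapunov equations \cite{bennerdamm}. Redmann \cite{red18} obtained the first $\mathcal H_\infty$-error bound by introducing type II Gramians, which depend on a bound $k$ for the control. These Gramians exist only if $k$ is small. Later estimates admit larger controls but contain a factor that grows exponentially with the control energy \cite{red20,red21}. For persistent controls they therefore deteriorate with the time horizon. Further approaches use Hankel operators \cite{beckerhartmann} or time-limited Gramians \cite{redwerner}. The related bounds for parameter-varying and switched systems need either a common quadratic Lyapunov function \cite{wood,petreczky} or projections that change with time or with the mode \cite{sandberg,gosea}.\medskip

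This restriction cannot be removed by a better choice of quadratic Lyapunov function. Already in dimension two, a system can be exponentially stable for all controls below a given amplitude and have no such function \cite{dayawansa}. To our knowledge, no bound in terms of neglected HSVs that is uniform in the horizon was known for time-invariant ROMs of such systems.\medskip

We show that uniform exponential stability along the (uniformly bounded) controls of interest is enough. In Section \ref{sec:gram} we relax the Gramian inequalities by a shift, so that they always have solutions. We then prove that the system decays, with controlled constants, in the norms given by small powers of these solutions. Truncation in such coordinates can destroy stability. In Section \ref{sec:proc} we repair this by damping the last retained states, with a strength that increases slowly as the HSVs decrease. The main results, Theorem \ref{thm:main} and Corollary \ref{cor:main} in Section \ref{sec:bound}, say that this ROM of order $r$ is stable and that its error is bounded by a constant times the neglected HSVs. The constant is explicit but large. Section \ref{sec:casc} gives a second construction with a small constant and a logarithmically larger order. It extends the ROM of \cite{red18} to large controls, at the price of an exponent which we show to be optimal.\medskip

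Several ingredients have precedents. Shifts are a standard device in BT of unstable linear systems \cite{boess}. Graded damping resembles spectral viscosity \cite{tadmor}, which has been used to stabilise Galerkin ROMs \cite{sirisup}. Our stability proof combines the freezing of coefficients with exponential weights in the spirit of \cite{combes}. The upper bound in Section \ref{sec:casc} is a constructive form of the two-constants theorem of complex analysis. The lower bound uses the Borsuk--Ulam theorem as in \cite{hobby,devore}.

\section{Setting and shifted Gramians}\label{sec:gram}

We study the system
\begin{align}\label{sys}
\dot x(t)=A(u(t))x(t)+Bu(t),\qquad y(t)=Cx(t),\qquad x(0)=0,
\end{align}
where $A(v)=A+\sum_{i=1}^m v_iN_i$ with $A,N_i\in\R^{n\times n}$, $B\in\R^{n\times m}$ and $C\in\R^{p\times n}$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for operator norms and $L^2_T$ for the square integrable functions on $[0,T]$. The transition matrix of $\dot x=A(u(t))x$ is $\Phi_u(t,s)$.

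We fix $K>0$ and an arbitrary nonempty set $\cU$ of measurable controls on $[0,\infty)$ with $|u(t)|\le K$. The system is \emph{uniformly exponentially stable along $\cU$} if, for some $M_0\geq1$ and $\alpha_0>0$,
\begin{align}\label{stab}
\|\Phi_u(t,s)\|\le M_0e^{-\alpha_0(t-s)},\qquad u\in\cU,\ t\ge s\ge0 .
\end{align}
The set $\cU$ may consist of all controls bounded by $K$. It may also be smaller, for instance because of a dwell time or a rate bound. In that case $A$ need not be Hurwitz.

\paragraph{Type II Gramians}
The Gramians of \cite{red18} for the control bound $k$ are positive definite solutions of
\begin{align}\label{type2}
\begin{split}
A^TP^{-1}+P^{-1}A+\textstyle\sum_{i}N_i^TP^{-1}N_i+k^2P^{-1}&\le-P^{-1}BB^TP^{-1},\\
A^TQ+QA+\textstyle\sum_{i}N_i^TQN_i+k^2Q&\le-C^TC .
\end{split}
\end{align}
They can fail to exist far from any instability. If $A=-I$ and the $N_i$ are skew-symmetric, then \eqref{stab} holds for all controls, but \eqref{type2} forces $k^2\le2$.

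\paragraph{Shifted Gramians}
We allow the quadratic forms to grow.

\begin{defn}
Let $\beta\in\R$. Positive definite matrices $P,Q$ are \emph{$\beta$-Gramians} if, for all $|v|\le K$,
\begin{align}\label{gram}
A(v)P+PA(v)^T+BB^T\le2\beta P,\qquad A(v)^TQ+QA(v)+C^TC\le2\beta Q .
\end{align}
They are \emph{$(M,\alpha)$-stable along $\cU$}, where $M\ge1$ and $\alpha>0$, if, for all $u\in\cU$ and $t\ge s\geq 0$,
\begin{align}\label{over}
\max\big\{\|P^{-1/2}\Phi_u(t,s)P^{1/2}\|,\ \|Q^{1/2}\Phi_u(t,s)Q^{-1/2}\|\big\}\le Me^{-\alpha(t-s)} .
\end{align}
\end{defn}

Inequalities \eqref{gram} alone bound the left side of \eqref{over} by $e^{\beta(t-s)}$. Any $\beta$-Gramians are also $\beta'$-Gramians for $\beta'\ge\beta$. There are three simple sources of them. The first two rest on the estimate $v_i(N_i^TX+XN_i)\le v_i^2X+N_i^TXN_i$ for $X>0$, and on its analogue with $N_i^T$ in place of $N_i$.
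\begin{itemize}
\item Type II Gramians for any bound $k$ are $\beta$-Gramians with $\beta=(K^2-k^2)/2$.
\item For every system and all sufficiently large $\omega$, the generalised Lyapunov equations
\begin{align}\label{lyap}
\begin{split}
(A-\omega I)P+P(A-\omega I)^T+\textstyle\sum_iN_iPN_i^T&=-BB^T,\\
(A-\omega I)^TQ+Q(A-\omega I)+\textstyle\sum_iN_i^TQN_i&=-C^TC
\end{split}
\end{align}
have positive semidefinite solutions \cite{bennerdamm}. If these are singular, add a small multiple of $I$ to $BB^T$ and $C^TC$. We obtain $\beta$-Gramians with $\beta=\omega+K^2/2$.
\item The matrices $P=Q=I$ are $\beta_0$-Gramians for all large $\beta_0$. Only an upper bound for $A+A^T$ enters here, so a stiff diffusion term does not increase $\beta_0$.
\end{itemize}

Under \eqref{stab}, all $\beta$-Gramians satisfy \eqref{over} for some $M$. However, this $M$ involves the condition numbers of $P$ and $Q$, which are huge when the HSVs decay quickly. Taking powers avoids the problem. Let $\sigma_1(P,Q)\ge\dots\ge\sigma_n(P,Q)$ denote the HSVs, that is, the singular values of $Q^{1/2}P^{1/2}$.

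\begin{prop}\label{prop:power}
Assume \eqref{stab}. Let $P,Q$ be $\beta$-Gramians with $\beta\geq 0$, let $I,I$ be $\beta_0$-Gramians, and let $0<\vartheta<\alpha_0/(\alpha_0+\beta)$. Then $P^\vartheta,Q^\vartheta$ are $((1-\vartheta)\beta_0+\vartheta\beta)$-Gramians. They are $(M,\alpha)$-stable along $\cU$ with
\begin{align}\label{Malpha}
M=M_0^{1-\vartheta},\qquad\alpha=\alpha_0-\vartheta(\alpha_0+\beta).
\end{align}
Moreover, $\sigma_j(P^\vartheta,Q^\vartheta)\le\big(\prod_{i\le j}\sigma_i(P,Q)\big)^{\vartheta/j}$ for every $j$.
\end{prop}

\begin{proof}
We use the Heinz inequality \cite{heinz}: for $X,Y>0$, any matrix $Z$ of matching size and $0\le\vartheta\le1$,
\[
\|Y^\vartheta ZX^\vartheta\|\le\|Z\|^{1-\vartheta}\|YZX\|^\vartheta .
\]
With $Z=\Phi_u(t,s)$ it gives \eqref{over} for $P^\vartheta,Q^\vartheta$ with the constants \eqref{Malpha}.

Next, take $Z_h=[\,I+hA(v),\ \sqrt h\,B\,]$ with $h\downarrow0$. For any $X>0$,
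\[
Z_h\diag(X,I)Z_h^T=X+h\big(A(v)X+XA(v)^T+BB^T\big)+O(h^2).
\]
Hence the first inequality in \eqref{gram} holds for $X$ with shift $b$ if and only if
\[
\|X^{-1/2}Z_h\diag(X^{1/2},I)\|^2\le1+2bh+O(h^2).
\]
We know this for $(X,b)=(I,\beta_0)$ and for $(X,b)=(P,\beta)$. The Heinz inequality gives it for $X=P^\vartheta$ and $b=(1-\vartheta)\beta_0+\vartheta\beta$. The argument for $Q$ is the same, with transposed matrices.

Finally, the case $Z=I$ reads $\|Q^{\vartheta/2}P^{\vartheta/2}\|\le\|Q^{1/2}P^{1/2}\|^\vartheta$. Applied to $j$-th exterior powers, it gives $\prod_{i\le j}\sigma_i(P^\vartheta,Q^\vartheta)\le\prod_{i\le j}\sigma_i(P,Q)^\vartheta$, which is Araki's inequality \cite{araki}. The last factor on the left is the smallest one, and the claim follows.
\end{proof}

\section{Damped balanced truncation}\label{sec:proc}

A state transformation $x\mapsto Sx$ replaces $P,Q$ by $SPS^T$ and $S^{-T}QS^{-1}$. It preserves \eqref{gram}, \eqref{over} and the HSVs. After the usual balancing transformation we may therefore assume
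\[
P=Q=\Sigma=\diag(\sigma_1,\dots,\sigma_n).
\]
Fix $1\le r<n$ and write $\Sigma=\diag(\Sigma_1,\Sigma_2)$ with $\Sigma_1\in\R^{r\times r}$. The corresponding leading blocks of $A(v)$, $B$ and $C$ are $A_{11}(v)$, $B_1$ and $C_1$. We set
\begin{align}\label{tau}
\tau=2(\tilde\sigma_1+\dots+\tilde\sigma_\nu),
\end{align}
where $\tilde\sigma_1,\dots,\tilde\sigma_\nu$ are the distinct diagonal entries of $\Sigma_2$.

We need the classical bound for a time-varying drift and an input that is independent of the drift; compare \cite{wood,sandberg,red18}. We include the short proof.

\begin{lem}\label{lem:bt}
Let $F$ be a bounded measurable matrix function with
\[
F(t)\Sigma+\Sigma F(t)^T+\tilde B\tilde B^T\le0,\qquad F(t)^T\Sigma+\Sigma F(t)+\tilde C^T\tilde C\le0 .
\]
Let $\dot x=Fx+\tilde Bw$ and $\dot z=F_{11}z+\tilde B_1w$ with zero initial states. Then $\|\tilde Cx-\tilde C_1z\|_{L^2_T}\le\tau\|w\|_{L^2_T}$ for all $T>0$ and $w\in L^2_T$.
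\end{lem}

\begin{proof}
Suppose first that $\Sigma_2=\sigma I$. Partition $x=(x_1,x_2)$, and put $\xi_\pm=(x_1\pm z,x_2)$ and $\zeta=F_{21}z+\tilde B_2w$. Then $\dot\xi_-=F\xi_-+(0,\zeta)$ and $\dot\xi_+=F\xi_++2\tilde Bw-(0,\zeta)$. The two matrix inequalities give
\[
\tfrac{d}{dt}\,\xi_-^T\Sigma\xi_-\le-|\tilde C\xi_-|^2+2\sigma x_2^T\zeta,\qquad
\tfrac{d}{dt}\,\xi_+^T\Sigma^{-1}\xi_+\le4|w|^2-2\sigma^{-1}x_2^T\zeta .
\]
Add $\sigma^2$ times the second estimate to the first and integrate. This yields $\|\tilde C\xi_-\|_{L^2_T}\le2\sigma\|w\|_{L^2_T}$. The hypotheses pass to leading blocks, so in general we remove the distinct HSVs one after another.
\end{proof}

For $\beta\le0$ the lemma applies to \eqref{sys} directly. For $\beta>0$, plain truncation can fail completely.

\begin{ex}\label{ex}
Let $m=1$, let $n$ be even, and take
\[
A=-15I,\qquad N_1=\diag(N_0,\dots,N_0),\qquad N_0=\begin{bmatrix}1&-3\\3&-1\end{bmatrix}.
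\]
Let $\sigma_j=2^{-j}$ and $B=C^T=\Sigma^{1/2}b$ with $b_j=2^{-j}$. Since $\|\Sigma^{\pm1/2}N_1\Sigma^{\mp1/2}\|\le1+3\sqrt2<\sqrt{28}$ and $|b|\le1$, the matrices $P=Q=\Sigma$ satisfy \eqref{type2} with $k=1$. Since $N_1^2=-8I$, we have
\[
e^{\phi N_1}=\cos(\sqrt8\phi)I+\sin(\sqrt8\phi)N_1/\sqrt8 .
\]
Hence the Gramians are $(3,15)$-stable along all controls. For odd $r$, however, the last state of the truncated model obeys $\dot z_r=(u-15)z_r+2^{-3r/2}u$, and it appears in the output. For $u\equiv16$ the error grows exponentially in time, however small $\tau$ is.
\end{ex}

We therefore modify the ROM. Let $\Sigma,\Sigma$ be $\beta$-Gramians with $\beta>0$ that are $(M,\alpha)$-stable along $\cU$. Define
\begin{align}\label{const}
\kappa=1+\frac{2\beta}{\alpha},\qquad a=1+\frac{2\beta M}{\alpha},\qquad\sigma_-=4a\tau,\qquad\sigma_+=\kappa^{4M}\sigma_-,
\end{align}
and let $D=\diag(d_1,\dots,d_n)$ with
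\begin{align}\label{damp}
d_i=\min\Big\{2\beta,\ \alpha\max\big\{0,\ (\sigma_+/\sigma_i)^{1/(4M)}-1\big\}\Big\}.
\end{align}
Thus $d_i=0$ if $\sigma_i\ge\sigma_+$, and $d_i=2\beta$ if $\sigma_i\le\sigma_-$. With $D_1=\diag(d_1,\dots,d_r)$, the \emph{damped BT model} is
\begin{align}\label{rom}
\dot x_r(t)=\big(A_{11}(u(t))-D_1\big)x_r(t)+B_1u(t),\qquad y_r(t)=C_1x_r(t),\qquad x_r(0)=0 .
\end{align}
It is a time-invariant bilinear system of order $r$.

The reason for \eqref{damp} is as follows. A scalar damping term only improves stability. By \eqref{over}, states with very different HSVs are weakly coupled, so a damping that varies slowly with $\log\sigma_i$ acts almost like a scalar. Once the damping exceeds the shift $\beta$, Lemma \ref{lem:bt} makes it safe to truncate.

\section{$\mathcal H_\infty$-error bound for damped BT}\label{sec:bound}

\begin{thm}\label{thm:main}
Let $P,Q$ be $\beta$-Gramians, $\beta>0$, that are $(M,\alpha)$-stable along $\cU$, and let $1\le r<n$. Then the damped BT model \eqref{rom} is uniformly exponentially stable along $\cU$. For all $u\in\cU$ and $T>0$,
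\[
\|y-y_r\|_{L^2_T}\le128\Big(1+\frac{2\beta}{\alpha}\Big)^{8M}\,\tau\,\|u\|_{L^2_T},
\]
where $\tau$ is twice the sum of the distinct neglected HSVs.
\end{thm}

We prepare the proof. Fix $u\in\cU$ and $T>0$. For a diagonal matrix $X$, let $\cR(X)$ be the bounded operator on $L^2_T$ that maps $w$ to the solution of
\[
\dot x=(A(u(t))-X)x+w,\qquad x(0)=0 .
\]
Let $\hat\cR(X)$ be the same operator for the leading $r\times r$ blocks, padded with zeros to size $n$. For a scalar $s$ we write $\cR(s)=\cR(sI)$. Both $\cR$ and $\hat\cR$ satisfy
\begin{align}\label{res}
\cR(X)-\cR(Y)=\cR(X)(Y-X)\cR(Y)=\cR(Y)(Y-X)\cR(X).
\end{align}
For a matrix or operator $Z$ put
\[
\|Z\|_*=\max\big\{\|\Sigma^{1/2}Z\Sigma^{-1/2}\|,\ \|\Sigma^{-1/2}Z\Sigma^{1/2}\|\big\}.
\]
By \eqref{over} and Young's inequality,
\begin{align}\label{Rs}
\|\cR(s)\|_*\le\frac{M}{\alpha+s},\qquad s\ge0 .
\end{align}

Let $H=-\log\Sigma$ and $\Omega_\lambda=\cosh(H-\lambda I)^{1/2}$ for $\lambda\in\R$. Then
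\[
|\Omega_\lambda x|^2=\tfrac12e^{-\lambda}|\Sigma^{-1/2}x|^2+\tfrac12e^{\lambda}|\Sigma^{1/2}x|^2,\qquad\frac1\pi\int_\R\Omega_\lambda^{-2}\,d\lambda=I .
\]
The first identity shows that $\|\Omega_\lambda Z\Omega_\lambda^{-1}\|\le\|Z\|_*$. Let $\Theta_\lambda$ be bounded real diagonal matrices and $Z_\lambda$ operators, both depending continuously on $\lambda$. Write
\[
\Theta_\lambda Z_\lambda\Omega_\lambda^{-2}=(\Theta_\lambda\Omega_\lambda^{-1})(\Omega_\lambda Z_\lambda\Omega_\lambda^{-1})\Omega_\lambda^{-1},
\]
pair with two vectors, and apply the Cauchy--Schwarz inequality in $\lambda$. This gives
\begin{align}\label{CS}
\Big\|\frac1\pi\int_\R\Theta_\lambda Z_\lambda\Omega_\lambda^{-2}\,d\lambda\Big\|\le\sup_\lambda\|Z_\lambda\|_*\ \Big\|\frac1\pi\int_\R\Theta_\lambda^2\Omega_\lambda^{-2}\,d\lambda\Big\|^{1/2}.
\end{align}
In particular, $\|Z\|\le\|Z\|_*$.

The key step is that the damping preserves the stability of the full system.

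\begin{lem}\label{lem:damp}
The matrix $D$ in \eqref{damp} satisfies $\|\cR(D)\|\le2M/\alpha$.
\end{lem}

\begin{proof}
Put $\gamma=1/(4M)\le1/4$. We have $D=f(H)$, where
\[
f(h)=\min\big\{2\beta,\ \alpha\max\{0,\ \sigma_+^\gamma e^{\gamma h}-1\}\big\}.
\]
The function $\log(\alpha+f)$ is nondecreasing and has Lipschitz constant $\gamma$. Therefore
\begin{align}\label{slow}
\Big|\frac{f(h)-f(\lambda)}{\alpha+f(\lambda)}\Big|\le\big|e^{\gamma(h-\lambda)}-1\big|,\qquad h,\lambda\in\R .
\end{align}
We freeze the damping at the level $\lambda$ and define
\[
\mathcal Y=\frac1\pi\int_\R\cR(f(\lambda))\,\Omega_\lambda^{-2}\,d\lambda,\qquad
\mathcal X=\frac1\pi\int_\R\big(D-f(\lambda)I\big)\cR(f(\lambda))\,\Omega_\lambda^{-2}\,d\lambda .
\]
By \eqref{res}, $\mathcal Y=\cR(D)(I+\mathcal X)$. By \eqref{Rs} and \eqref{CS}, $\|\mathcal Y\|\le M/\alpha$.

To bound $\mathcal X$, apply \eqref{CS} with
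\[
Z_\lambda=(\alpha+f(\lambda))\cR(f(\lambda)),\qquad\Theta_\lambda=\frac{D-f(\lambda)I}{\alpha+f(\lambda)} .
\]
Together with \eqref{Rs} and \eqref{slow} this gives $\|\mathcal X\|^2\le M^2\varphi(\gamma)$, where
\[
\varphi(\g amma)=\frac1\pi\int_\R\frac{(e^{\gamma h}-1)^2}{\cosh h}\,dh=\sec(\pi\gamma)-2\sec(\pi\gamma/2)+1 .
\]
The power series of $\varphi$ starts with a multiple of $\gamma^2$ and has nonnegative coefficients. So $\varphi(\gamma)/\gamma^2$ is increasing. Since $\varphi(1/4)=0.2494\ldots<1/4$, we obtain $\varphi(\gamma)\le4\gamma^2$. Hence $\|\mathcal X\|\le2M\gamma=1/2$, and $\cR(D)=\mathcal Y(I+\mathcal X)^{-1}$ has norm at most $2M/\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We rescale time and the state so that $A,N_i,D,\alpha,\beta$ are divided by $2\beta$ and $B,C$ by $\sqrt{2\beta}$. This does not change $\Sigma$, the constants \eqref{const} or the ratio of $L^2$-norms to be estimated. So we may assume $2\beta=1$. Then $a=1+M/\alpha$. The matrices $D$ and $E=I-D$ are diagonal with entries in $[0,1]$, and by \eqref{damp}
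\begin{align}\label{DE}
\|D\Sigma\|\le\sigma_+,\qquad\|E\Sigma^{-1}\|\le1/\sigma_- .
\end{align}
We abbreviate
\[
\cR=\cR(0),\qquad\hat\cR=\hat\cR(D),\qquad\cS=\cR(1),\qquad\hat\cS=\hat\cR(1),\qquad\Delta=\cS-\hat\cS .
\]
Then $y-y_r=C(\cR-\hat\cR)Bu$.

\emph{Step 1: the fully damped system.} Put
\[
\tilde B=\begin{bmatrix}B&\Sigma^{1/2}\end{bmatrix},\qquad\tilde C=\begin{bmatrix}C\\ \Sigma^{1/2}\end{bmatrix}.
\]
By \eqref{gram}, Lemma \ref{lem:bt} applies with $F(t)=A(u(t))-I$. Thus
\begin{align}\label{Delta}
\|\tilde C\Delta\tilde B\|\le\tau .
\end{align}
If $x=\cS Bw$, then \eqref{gram} gives $\frac d{dt}x^T\Sigma^{-1}x\le|w|^2-x^T\Sigma^{-1}x$. If $x=\cS\Sigma^{-1/2}w$, it gives $\frac d{dt}x^T\Sigma x\le|w|^2-|Cx|^2$. So $\Sigma^{-1/2}\cS B$ and $C\cS\Sigma^{-1/2}$ are contractions. We have $\cR=(I+\cR)\cS=\cS(I+\cR)$ by \eqref{res}, and $\|I+\cR\|_*\le a$ by \eqref{Rs}. Therefore
\begin{align}\label{energy}
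\|\Sigma^{-1/2}\cR B\|\le a,\qquad\|C\cR\Sigma^{-1/2}\|\le a .
\end{align}
Inequalities \eqref{gram} pass to the leading blocks, so $\|\hat\cS\|\le\|\hat\cS\|_*\le\int_0^\infty e^{-t/2}dt=2$.

\emph{Step 2: stability of the ROM.} Let $Z=E^{1/2}\cS E^{1/2}$ and $\hat Z=E^{1/2}\hat\cS E^{1/2}$. From \eqref{res},
\[
(I-Z)^{-1}=I+E^{1/2}\cR(D)E^{1/2},\qquad
\hat\cR=\hat\cS+\hat\cS E^{1/2}(I-\hat Z)^{-1}E^{1/2}\hat\cS .
\]
Lemma \ref{lem:damp} gives $\|(I-Z)^{-1}\|\le2a-1$. By \eqref{DE} and \eqref{Delta}, $\|Z-\hat Z\|\le\tau/\sigma_-=1/(4a)$. A Neumann series now yields $\|(I-\hat Z)^{-1}\|\le2(2a-1)$, and so
\begin{align}\label{Rhat}
\|\hat\cR\|\le2+8(2a-1)=16a-6 .
\end{align}

This bound is uniform in $T$ and $u\in\cU$, and it implies exponential stability as follows. Let $\varepsilon=1/(32a)$. By \eqref{res}, $\|\hat\cR(D-\varepsilon I)\|\le32a$. Let $z$ solve $\dot z=(A_{11}(u)-D_1+\varepsilon I)z$ on $[s,\infty)$. The leading blocks of \eqref{gram} remain valid when $D_1$ is subtracted from the drift. Since $\|\cdot\|\le\|\cdot\|_*$, we get
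\begin{align}\label{local}
|z(t)|\le e^{t-t'}|z(t')|,\qquad t\ge t'\ge s .
\end{align}
The function $\min\{1,t-s\}z(t)$ solves the same equation with zero initial value and forcing $1_{[s,s+1]}z$. Hence $\|z\|_{L^2(s+1,\infty)}\le32ae|z(s)|$. Averaging \eqref{local} over $t'\in[t-1,t]$ gives $|z(t)|\le32ae^2|z(s)|$ for $t\ge s+2$. For $s\le t\le s+2$ the same bound follows from \eqref{local} directly. So the transition matrices of \eqref{rom} decay at rate $\varepsilon$, uniformly along $\cU$.

\emph{Step 3: an error identity.} By \eqref{res}, $\hat\cR=(I+\hat\cR E)\hat\cS=\hat\cS(I+E\hat\cR)$. Combining this with $\cR=\cS(I+\cR)=(I+\cR)\cS$ and $D+E=I$, we find
\begin{align}
\cR-\hat\cR&=(I+\hat\cR E)\Delta(I+\cR)+\hat\cR D\cR,\label{id1}\\
\cR-\hat\cR&=(I+\cR)\Delta(I+E\hat\cR)+\cR D\hat\cR .\label{id2}
\end{align}
Put
\[
\cF=B+\cR B,\qquad\cG=C+C\cR,\qquad V=E\Delta\cF+D\cR B,\qquad W=\cG\Delta E+C\cR D .
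\]
Identity \eqref{id1} gives $C(\cR-\hat\cR)B=C\Delta\cF+C\hat\cR V$. Identity \eqref{id2} gives $C\hat\cR=C\cR-\cG\Delta-W\hat\cR$. Inserting the second relation into the first, we obtain
\begin{align}\label{five}
\begin{split}
C(\cR-\hat\cR)B={}&(C+C\cR E)\Delta\cF+C\cR D\cR B\\
&-\cG\Delta E\Delta\cF-\cG\Delta D\cR B-W\hat\cR V .
\end{split}
\end{align}

\emph{Step 4: the five terms.} By \eqref{energy}, $\cF=\tilde B\cF'$ for an operator $\cF'$ of norm at most $\sqrt{1+a^2}\le\sqrt2a$. Likewise, $\cG$ and $C+C\cR E$ each have the form $\cG'\tilde C$ with $\|\cG'\|\le\sqrt2a$. From \eqref{Delta} and $\tau=\sigma_-/(4a)$ we get
\[
\|\Sigma^{1/2}\Delta\cF\|\le\frac{\sigma_-}{\sqrt8},\qquad\|\cG\Delta\Sigma^{1/2}\|\le\frac{\sigma_-}{\sqrt8},\qquad\|(C+C\cR E)\Delta\cF\|\le\frac{a\sigma_-}2 .
\]
The matrices $D$, $E$ and $\Sigma$ commute. So \eqref{DE} and \eqref{energy} give
\[
\|C\cR D\cR B\|\le a^2\sigma_+,\qquad\|\cG\Delta E\Delta\cF\|\le\frac{\sigma_-}8,\qquad\|\cG\Delta D\cR B\|\le\frac{a\sigma_-}{\sqrt8},
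\]
and
\[
\max\{\|V\|,\|W\|\}\le\sqrt{\sigma_-/8}+a\sqrt{\sigma_+}\le a\sqrt{2\sigma_+}.
\]
Since $\frac12+\frac18+\frac1{\sqrt8}<1$, the first four terms in \eqref{five} contribute at most $2a^2\sigma_+$. With \eqref{Rhat},
\[
\|C(\cR-\hat\cR)B\|\le2a^2\sigma_+\big(1+\|\hat\cR\|\big)\le32a^3\sigma_+=128\,a^4\kappa^{4M}\tau .
\]
Bernoulli's inequality gives $a\le\kappa^M$, which completes the proof.
\end{proof}

In Example \ref{ex}, the theorem bounds the error by $c(K)2^{-r}\|u\|_{L^2_T}$ for every $r$ and every amplitude $K$, uniformly in $n$. Together with Proposition \ref{prop:power}, it covers every system that satisfies \eqref{stab}.

\begin{kor}\label{cor:main}
Assume \eqref{stab}. Let $P,Q$ be $\beta$-Gramians with $\beta>0$, for instance the solutions of \eqref{lyap}, and let $I,I$ be $\beta_0$-Gramians. Fix $0<\vartheta<\alpha_0/(\alpha_0+\beta)$. Apply damped BT of order $r$ to $P^\vartheta,Q^\vartheta$, using the shift $\max\{\beta,\beta_0\}$ and the constants \eqref{Malpha}. The resulting ROM is uniformly exponentially stable along $\cU$, and
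\[
\|y-y_r\|_{L^2_T}\le c\,\sum_{i>r}\sigma_i(P^\vartheta,Q^\vartheta)\ \|u\|_{L^2_T},\qquad u\in\cU,\ T>0 .
\]
The constant $c$ depends only on $M_0,\alpha_0,\beta,\beta_0$ and $\vartheta$.
\end{kor}

Fast decay of the HSVs survives the passage to powers. Suppose that $\sigma_i(P,Q)\le c_1\exp(-bi^q)$ with $b,q>0$. The last claim of Proposition \ref{prop:power} gives $\sigma_i(P^\vartheta,Q^\vartheta)\le c_1^\vartheta\exp(-\vartheta bi^q/(q+1))$. The $\mathcal H_\infty$-error is then $O(\exp(-b'r^q))$ for every $b'<\vartheta b/(q+1)$, independently of $n$.

\begin{remark}
The proof bounds the operator $C(\cR-\hat\cR)B$ on all of $L^2_T$. It does not use that the additive input equals the signal in the drift, nor that $A(v)$ is affine. Theorem \ref{thm:main} therefore also holds for parameter-varying and switched systems $\dot x=A(v(t))x+Bw$ with bounded drift, if \eqref{gram} and \eqref{over} hold along the admissible signals $v$.
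\end{remark}

\section{Type II models for large controls}\label{sec:casc}

We now keep the undamped truncated matrices and assume decay of the input--output map only. Let $P,Q$ be any $\beta$-Gramians with $\beta>0$. Let $A_{11}(v),B_1,C_1$ and $\tau$ be as in Section \ref{sec:proc}. For type II Gramians with $k<K$, these are exactly the ROM and the error bound of \cite{red18}, and $2\beta=K^2-k^2$.

For $\mu>\beta$ and $\ell\ge1$, consider the cascade
\begin{align}\label{casc}
\begin{split}
\dot z_1&=(A_{11}(u)-\mu I)z_1+B_1u,\\
\dot z_j&=(A_{11}(u)-\mu I)z_j+\mu z_{j-1},\qquad2\le j\le\ell,\\
\hat y&=C_1(z_1+\dots+z_\ell),
\end{split}
\end{align}
with zero initial state. It is bilinear of order $\ell r$. Because $\mu>\beta$, it is uniformly exponentially stable along all controls bounded by $K$.

Our assumption is that, for some $\alpha,L>0$,
\begin{align}\label{io}
\|C\cR(-\alpha)B\|\le L\qquad\text{for all }u\in\cU,\ T>0 .
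\end{align}
Under \eqref{stab}, this holds for every $\alpha<\alpha_0$ with $L=M_0\|B\|\|C\|/(\alpha_0-\alpha)$, where the norms are taken in the original coordinates.

\begin{thm}\label{thm:casc}
Assume \eqref{io} and $\tau<L$. Put $\theta=\alpha/(\alpha+\beta)$, let $0<\delta<1$, and choose
\[
\mu=\frac{\alpha+\beta}{\delta}-\alpha,\qquad\ell=\Big\lceil\frac{\log(L/\tau)}{-\log(1-\delta)}\Big\rceil .
\]
Then the cascade \eqref{casc} satisfies
\[
\|y-\hat y\|_{L^2_T}\le\frac{L}{\delta\,\theta(1-\theta)}\Big(\frac\tau L\Big)^{(1-\delta)\theta}\|u\|_{L^2_T},\qquad u\in\cU,\ T>0 .
\]
\end{thm}

\begin{proof}
Fix $u$ and $T$, and work in the complex space $L^2_T$. The operators $G(s)=C\cR(s)B$ and $\hat G(s)=C\hat\cR(s)B$ are entire functions of $s$, because $s$ enters their Volterra kernels only through the factor $e^{-s(t-t')}$.

Adding $i\xi$ to $s$ conjugates both operators by the unitary multiplier $e^{-i\xi t}$. For $b>0$ and $t\geq t'$, the factor $e^{-b(t-t')}$ is an average of the factors $e^{-i\xi(t-t')}$ with respect to a Cauchy distribution. So $\|G(s)\|$ and $\|G(s)-\hat G(s)\|$ depend only on $\operatorname{Re}s$ and are nonincreasing in it. By \eqref{io}, and by Lemma \ref{lem:bt} with $F=A(u)-\beta I$,
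\[
\|G(s)\|\le L\quad(\operatorname{Re}s\ge-\alpha),\qquad\|G(s)-\hat G(s)\|\le\tau\quad(\operatorname{Re}s\ge\beta).
\]

By \eqref{res}, $G(\mu-\zeta)=\sum_{j\ge0}\zeta^jG_j$ with $G_j=C\cR(\mu)^{j+1}B$, and similarly for $\hat G$. Cauchy's estimates give
\[
\|G_j\|\le L(\mu+\alpha)^{-j},\qquad\|G_j-\hat G_j\|\le\tau(\mu-\beta)^{-j}.
\]
Now $y=\sum_{j\ge0}\mu^jG_ju$ and $\hat y=\sum_{j<\ell}\mu^j\hat G_ju$. Put $q_+=\mu/(\mu-\beta)$ and $q_-=\mu/(\mu+\alpha)$. Then $q_-=1-\delta\theta$ and $q_-/q_+=1-\delta$. Define $\eta$ by $(1-\delta)^\eta=\tau/L$, so that $\ell-1<\eta\le\ell$ and $\tau q_+^\eta=Lq_-^\eta$. The error operator has norm at most
\[
\tau\sum_{j<\ell}q_+^j+L\sum_{j\ge\ell}q_-^j\le\Big(\frac\mu\beta+\frac1{\delta\theta}\Big)Lq_-^\eta\le\frac{Lq_-^\eta}{\delta\,\theta(1-\theta)} .
\]
Finally, $q_-\le e^{-\delta\theta}$ and $\eta\ge\frac{1-\delta}\delta\log(L/\tau)$. So $q_-^\eta\le(\tau/L)^{(1-\delta)\theta}$.
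\end{proof}

For type II Gramians, $\theta=2\alpha/(2\alpha+K^2-k^2)$. This exponent is optimal in a strong sense. By a \emph{model of order $R$} we mean any system
\[
\dot z=F(z,u),\qquad z(0)=0,\qquad\hat y=\Psi(z,u),\qquad z(t)\in\R^R,
\]
where $F$ and $\Psi$ are continuous, $F$ is locally Lipschitz in $z$, and solutions exist globally for controls bounded by $K$.

\begin{thm}\label{thm:sharp}
Let $0<k<K$, $\alpha>0$ and $\beta=(K^2-k^2)/2$, and let $\cU$ consist of all controls bounded by $K$. There is $c>0$, depending only on $k,K,\alpha$, such that for all $t_0\ge1$ and $R\ge1$ there is a system \eqref{sys} with two inputs, one output and $n\le R^2t_0^2/c$ states that has the following properties.
\begin{enumerate}
\item[(i)] Condition \eqref{stab} holds with $M_0=1$ and $\alpha_0=\alpha$, and \eqref{io} holds with $L=1$.
\item[(ii)] There are type II Gramians for the bound $k$ whose HSVs all equal a number $\sigma$ with $e^{-(\alpha+\beta)t_0}\le\sigma\le2e^{-(\alpha+\beta)t_0}$.
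\item[(iii)] For every model of order $R$ there is $u\in\cU$ such that, with $T=t_0+1$,
\[
\|y-\hat y\|_{L^2_T}\ge c\,t_0^{-1/2}e^{-\alpha t_0}\,\|u\|_{L^2_T}>0 .
\]
\end{enumerate}
\end{thm}

\begin{proof}
Put $c_0=e^{-K^2-\alpha}$. Let $n$ be the smallest integer with $\sqrt n\ge(\alpha+\beta)t_0$ and $\sqrt n\ge8(2R+3)t_0/c_0^2$, and put $\lambda=n/t_0$. Let $J$ be the shift matrix with $Je_j=e_{j+1}$ for $j<n$ and $Je_n=0$. Take
\begin{gather*}
A=\lambda(J-I)-(K^2+\alpha)I,\qquad N_1=KI,\qquad N_2=0,\\
B=[\,0,\ \sqrt\lambda\,e_1\,],\qquad C=\sqrt\lambda\,e_n^T .
\end{gather*}
We will use the inequality
\begin{align}\label{J}
J+J^T-2I\le-e_1e_1^T-e_ne_n^T .
\end{align}

(i) By \eqref{J}, $A(v)+A(v)^T+2\alpha I\le-BB^T-C^TC$ for $|v|\le K$. This gives \eqref{stab}. For $x=\cR(-\alpha)Bw$ it gives $\frac d{dt}|x|^2\le|w|^2-|Cx|^2$, which is \eqref{io} with $L=1$.

(ii) Put $\varrho=\lambda/(\lambda+\alpha+\beta)$. Since $N_1=KI$, the inequalities \eqref{type2} are the ordinary Lyapunov inequalities for
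\[
A'=A+\tfrac12(K^2+k^2)I=\lambda J-(\lambda/\varrho)I .
\]
With $S=\diag(1,\varrho,\dots,\varrho^{n-1})$ we have $S^{-1}A'S=(\lambda/\varrho)(J-I)$. By \eqref{J}, the matrices $P=\varrho S^2$ and $Q=\varrho^{2n-1}S^{-2}$ are solutions. All their HSVs equal
\[
\sigma=\varrho^n=\big(1+(\alpha+\beta)t_0/n\big)^{-n}.
\]
The bounds on $\sigma$ follow from $h-h^2/2\le\log(1+h)\le h$ and $n\ge(\alpha+\beta)^2t_0^2$.

(iii) For $\xi$ in the unit sphere of $\R^{R+1}$, divide $[0,1)$ into consecutive intervals of lengths $\xi_1^2,\dots,\xi_{R+1}^2$. Let $w_\xi$ equal the sign of $\xi_j$ on the $j$-th interval. Define $u_\xi=(0,Kw_\xi)^T$ on $[0,1)$ and $u_\xi=(K,0)^T$ afterwards.

The state of a model of order $R$ at time $1$ depends continuously on $\xi$. By the Borsuk--Ulam theorem, it takes the same value at some pair $\pm\xi$. The two model outputs then agree for $t\ge1$, whereas the true outputs satisfy $y_{-\xi}=-y_\xi$. So for one of the two controls the error is at least $\|y_\xi\|_{L^2(t_0,t_0+1)}$.

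For $t\ge1$ we have $y_\xi(t)=Ke^{-\alpha(t-1)}(g*\phi)(t)$. Here
\[
g(t)=\frac{\lambda^nt^{n-1}e^{-\lambda t}}{(n-1)!}\,1_{[0,\infty)}(t),\qquad\phi(s)=e^{-(K^2+\alpha)(1-s)}w_\xi(s)1_{[0,1)}(s).
\]
The function $g$ is a probability density with mean $t_0$ and standard deviation $t_0/\sqrt n$. The function $\phi$ satisfies $|\phi|\le1$ and $\|\phi\|_{L^2}\ge c_0$, and its total variation is at most $2R+3$. Hence $\|\phi(\cdot-h)-\phi\|_{L^2}^2\le2(2R+3)|h|$. By Jensen's inequality,
\[
\|g*\phi-\phi(\cdot-t_0)\|_{L^2}^2\le2(2R+3)\,t_0/\sqrt n\le c_0^2/4 .
\]
It follows that $\|y_\xi\|_{L^2(t_0,t_0+1)}\ge\frac12Kc_0e^{-\alpha t_0}$. Since $\|u_{\pm\xi}\|_{L^2_T}=K\sqrt{t_0+1}$, the claim follows.
\end{proof}

In this example $\tau=2\sigma$ for every $r$. Whatever order $R$ is allowed, the error is at least a constant times $t_0^{-1/2}\tau^\theta$, where $t_0$ is of order $\log(1/\tau)$. So no exponent larger than $\theta$ is possible in Theorem \ref{thm:casc}. Since $n=O(R^2t_0^2)$, this remains true if the HSVs are counted with multiplicity and $R=e^{o(t_0)}$.

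The Gramians of the example are diagonal, so $\sigma_i(P^\vartheta,Q^\vartheta)=\sigma^\vartheta$. Moreover, $I,I$ are $0$-Gramians. Hence the estimate of Corollary \ref{cor:main} cannot hold in general for any $\vartheta>\alpha_0/(\alpha_0+\beta)$, whichever ROM is used.

\section{Conclusions}

For uniformly bounded controls and zero initial states, an a priori $\mathcal H_\infty$-error bound for bilinear model reduction does not need a quadratic Lyapunov function. Uniform exponential stability along the controls of interest suffices. Fractional powers of shifted Gramians provide the coordinates. An explicit diagonal damping then makes the truncated model of order $r$ stable, with an error bounded by a multiple of the neglected HSVs. Alternatively, a cascade of logarithmically many type II models carries the bound of \cite{red18} over to large controls. In both constructions the threshold for the exponent is optimal.

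Both methods require bounds on the decay of the full system to be known. The constant in Theorem \ref{thm:main} is polynomial in $\beta/\alpha$ but exponential in the overshoot $M$. We have not optimised it, and we do not know whether this dependence on $M$ is necessary for models of order exactly $r$.

\end{document}
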